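# Prior-Free Shrinkage Prediction under an Arbitrary Covariance Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A future Gaussian vector of dimension $n$ is to be predicted from one past vector and $m$ auxiliary vectors that share its covariance. When $n$ and $m$ are comparable and no structure is assumed, neither the mean nor the covariance can be estimated consistently. We prove that all rotation-invariant priors on the pair nevertheless give nearly the same posterior predictive distribution, and that this distribution is an explicit Gaussian law with no tuning parameters. For every mean and every covariance of bounded norm, the expected squared Wasserstein error over all $n$ coordinates is $O(\sqrt n\log^2 n)$. The same rate holds in Kullback–Leibler divergence under a conditioning assumption that allows almost $m/2$ large spikes. Both rates are optimal up to logarithmic factors. Consequently, one predictive distribution is asymptotically Bayes for all these priors under logarithmic, quadratic, generalized absolute and linex losses, the last three for any number of linear aggregates.

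**Keywords:** Predictive distribution, Unknown covariance, Commutative priors, Equivariant oracle, Minimax regret, Asymmetric loss.

# 1 Introduction

A shrinkage predictor is usually a summary of a posterior predictive distribution, and different users need different summaries.

1. A forecaster facing quadratic loss needs its mean.
2. A retailer balancing shortage and storage costs needs its quantiles.
3. A planner facing linex loss needs its Laplace transform.
4. A forecaster judged by the logarithmic score needs its whole joint density.

Banerjee, Mukherjee and Paul (2018), henceforth BMP, studied the first three problems when the covariance $\Sigma$ is unknown and must be learned from an auxiliary sample. Their theory assumes a fixed number of spikes, all above the detection threshold, a prior $\theta\sim N(\eta,\tau\Sigma^\beta)$ on the mean, and, for aggregated targets, $o(n)$ aggregates. Under these assumptions all but finitely many directions have the same variance.

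For a general covariance, order $n$ eigenvectors are uncertain. This uncertainty affects both the centre and the spread of the predictive distribution. Accounting for it calls for a prior on $(\theta,\Sigma)$ and an integral over the orthogonal group.

This article shows that one need neither choose among the rotation-invariant priors nor compute the integral. We split $\mathbb R^n$ into narrow spectral blocks of the auxiliary sample covariance and apply the elementary normal–normal predictive formula in each block. We call the result the spectral block predictive distribution, SBP. It approximates the entire posterior predictive distribution of every rotation-invariant prior, at a rate that no method can improve by more than logarithmic factors when $n\asymp m$.

Section 2 gives the setup and discusses earlier work. Section 3 presents SBP with its upper and lower bounds. Section 4 treats aggregation and asymmetric losses. The proofs are in the Appendix.

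# 2 Predictive setup: Invariant priors and Side-information

## 2.1 Predictive Model

Given $\theta\in\mathbb R^n$ and a positive definite $\Sigma$, let

$$X\sim N_n(\theta,\Sigma),\qquad W_1,\dots,W_m\sim N_n(0,\Sigma),\qquad Y\sim N_n(\theta,m_0^{-1}\Sigma)\tag{1}$$

be independent, with $m\ge4$ and $m_0>0$ known. We observe $\mathcal D=(X,W_1,\dots,W_m)$ and predict $Y$. This is the sampling model of BMP without the spiked structure. We translate their prior centre $\eta$ to the origin.

Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $\Sigma$, and set

$$N=n+m,\qquad k=\min\{n,\ m,\ \lceil\sqrt N\log^2N\rceil\}.$$

The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the Euclidean, operator, Frobenius and $L^p$ norms. Constants $C,c>0$ depend only on $m_0$, and on a moment order or loss parameter when one is present.

## 2.2 Hierarchical Modeling with Invariant priors

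A prior $\pi$ is *invariant* if $(O\theta,O\Sigma O^T)$ has the same law as $(\theta,\Sigma)$ for every orthogonal $O$. Let $F_\pi$ be the conditional law of $Y$ given $\mathcal D$. Two examples are central.

- *Commutative priors.* The eigenvalues have any joint law, the eigenvectors are independent of them and Haar distributed, and $\theta\mid\Sigma\sim N(0,g(\Sigma))$ for any $g\ge0$. The power family of BMP is $g(x)=\tau x^\beta$.
- *Orbit priors.* Here $(\theta,\Sigma)=(O\theta_0,O\Sigma_0O^T)$, with $O$ Haar distributed and $(\theta_0,\Sigma_0)$ fixed. Every invariant prior is a mixture of orbit priors.

## 2.3 Loss functions and the Equivariant oracle

We compare predictive distributions by the quadratic Wasserstein distance $\mathcal W_2$ and the Kullback–Leibler divergence KL. Both comparisons have a frequentist meaning.

A rule is *equivariant* if rotating all the data rotates its output. Under quadratic or logarithmic loss, such a rule has constant risk on each orbit. The Bayes rule of an orbit prior is itself equivariant. It is therefore the best of all equivariant rules at that $(\theta,\Sigma)$, including those designed with knowledge of $(\theta,\Sigma)$.

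Let $\hat F$ be equivariant, with mean $\hat\mu$ and density $\hat f$, and let $\pi$ be the orbit prior through $(\theta,\Sigma)$. Then

$$\mathbb E_{\theta,\Sigma}|Y-\hat\mu|^2-\inf_{q\text{ equivariant}}\mathbb E_{\theta,\Sigma}|Y-q|^2\ \le\ \mathbb E_\pi\mathcal W_2^2(F_\pi,\hat F),\tag{2}$$

$$\sup_{f\text{ equivariant}}\mathbb E_{\theta,\Sigma}\log\frac{f(Y\mid\mathcal D)}{\hat f(Y\mid\mathcal D)}\ =\ \mathbb E_\pi\mathrm{KL}(F_\pi\|\hat F).\tag{3}$$

Inequality (2) holds because its left side is the expected squared distance between the means of $F_\pi$ and $\hat F$.

## 2.4 Discussion

For a known spherical covariance, the near-optimality of scalar shrinkage among equivariant estimators goes back to Stein (1956); see Beran (1996). Shrinkage predictive densities for that case were developed by Komaki (2001), George, Liang and Xu (2006), and Xu and Zhou (2011). Kato (2009) allows an unknown scalar variance.

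For a fully unknown covariance, Gleser (1986) and Chételat and Wells (2012) construct point estimators that dominate $X$. Wang et al. (2014) and Bodnar, Okhrin and Parolya (2019) optimize over linear combinations of $X$ and a target. Equivariant oracles for the covariance matrix itself are studied by Ledoit and Péché (2011) and Yekutieli et al. (2026).

The ingredients of SBP have precedents. Weinstein et al. (2018) shrink within groups of similar known variance. Abadir, Distaso and Žikeš (2014) and Lam (2016) use held-out data to estimate variances along sample eigenvectors. To our knowledge, the following are new.

- The approximation covers the full joint posterior predictive law, with both parameters unknown and unstructured.
- The comparison class contains all invariant priors, and hence all equivariant predictive densities, Gaussian or not.
- The bounds hold in finite samples, need no limiting spectrum and no bound on $\theta$, and have the optimal exponent when $n\asymp m$.

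# 3 Proposed Methodology and Finite-sample Properties

## 3.1 Evaluating the Bayes predictive distribution

Hold out $V=(W_1,W_2,W_3)$ and put $S=\sum_{j=4}^mW_jW_j^T$.

**Definition 1** (Spectral blocks)**.** *For $l\ge1$, call $(2^{-l}\|S\|,\,2^{1-l}\|S\|]$ the $l$-th octave. Divide each octave into $J=\lceil\sqrt N\rceil$ cells of equal length. The blocks are the nonzero spectral subspaces of $S$ for these cells, together with the kernel of $S$ if it is nonzero. Block $b$ has projection $P_b$ and dimension $d_b$.*

**Definition 2** (SBP)**.** *Put*

$$\hat t_b=\frac{\|P_bV\|_F^2}{3},\qquad c_b=\min\Big\{1,\frac{\hat t_b}{|P_bX|^2}\Big\},\qquad v_b=\Big(\frac1{m_0}+1-c_b\Big)\frac{\hat t_b}{d_b}.$$

*The spectral block predictive distribution is*

$$\hat F=N_n(\hat\mu,\hat C),\qquad \hat\mu=\sum_b(1-c_b)P_bX,\qquad \hat C=\sum_bv_bP_b.$$

SBP is equivariant and needs one eigendecomposition.

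**Theorem 1A** (Wasserstein approximation)**.** *For all $n\ge1$, all $m\ge4$ and every invariant prior $\pi$,*

$$\mathbb E_\pi\mathcal W_2^2(F_\pi,\hat F)\le C\,\mathbb E_\pi(\lambda_1+\dots+\lambda_k).$$

The total error is thus bounded by the variance of the leading $k$ principal components, whereas $Y$ has variance in all $n$.

For the next result put $\kappa=\lambda_1/\lambda_n$ and $\kappa_*=\lambda_{\min(n,\lfloor m/2\rfloor)}/\lambda_n$.

**Theorem 1B** (Kullback–Leibler approximation)**.** *For all $n\ge1$, all $m\ge20$ and every invariant prior $\pi$,*

$$\mathbb E_\pi\mathrm{KL}(F_\pi\|\hat F)\le C\,\frac Nm\,\sqrt N\ \mathbb E_\pi\big[\kappa_*\log^2(N\kappa)\big].$$

We have $\kappa_*=1$ for every covariance when $n\le m/2$, and for every spiked covariance with fewer than $\lfloor m/2\rfloor$ spikes. If $n\asymp m$, $\kappa_*$ is bounded and $\kappa$ grows polynomially, the bound is $O(\sqrt n\log^2n)$. By (2) and (3), both theorems are also oracle inequalities at each fixed $(\theta,\Sigma)$.

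In the model of BMP one can replace $F_\pi$ by their benchmark, the Bayes predictive law $F_\Sigma$ that knows $\Sigma,\tau,\beta$.

**Corollary 1.** *Let $\Sigma$ be any fixed covariance with $\lambda_{K+1}=\dots=\lambda_n$, and let $\theta\sim N(0,\tau\Sigma^\beta)$. Then*

$$\mathbb E\,\mathcal W_2^2(F_\Sigma,\hat F)\le C\sum_{j\le k}\lambda_j+C\sum_{j\le K}(\lambda_j+\tau\lambda_j^\beta).$$

The spikes may grow in number and may lie below the detection threshold.

## 3.2 Approximate symmetry within blocks

Three lemmas drive Theorems 1A and 1B. They are stated under an orbit prior, with Haar matrix $O$.

Let $\Sigma_b$ and $M_b$ be the compressions of $\Sigma$ and $M=\Sigma^{-1}$ to block $b$. Put $t_b=\operatorname{tr}\Sigma_b$, $\sigma_b=\|\Sigma_b\|$ and

$$y_b=(\text{length of the cell of }b)\,\{\lambda_{\max}(M_b)-\lambda_{\min}(M_b)\},\qquad e_b=\min\{y_b,\ y_b^2/d_b\}.$$

For the kernel, set $y_b=e_b=0$. The number $y_b$ bounds the sensitivity of the likelihood to a plane rotation inside the block. The main step is that these sensitivities are collectively small, whatever the population spectrum.

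**Lemma 1.** *There is a random variable $\Xi$ with $\|\Xi\|_2\le C\sqrt N\log N$ such that the sum of $e_b$ over the blocks of any one octave is at most $\Xi$.*

Call a block *large* if $d_b\ge7$. In a large block, let $Q_b$ project onto the orthogonal complement of $P_bX$ and the columns of $P_bV$. Almost surely it has rank $q_b=d_b-4$. In other blocks put $Q_b=0$ and $q_b=0$. Then $\Pi_b=P_b-Q_b$ has rank at most six. Define

$$\xi=Y-\hat\mu,\qquad r_b=|Q_b\xi|,\qquad \omega_b=Q_b\xi/r_b\quad(b\text{ large}).$$

Let $\mathcal T(Y)$ collect all the vectors $\Pi_b\xi$ and the radii $r_b$ of the large blocks. Given $\mathcal D$, the vector $Y$ is determined by $\mathcal T(Y)$ and the directions $\omega_b$.

**Lemma 2.** *On an enlarged probability space there is a random orthogonal matrix $O'$ such that $Y_0=O^TY$ is independent of $(\mathcal D,O')$ and the following hold, with $\mathcal F=\sigma(\mathcal D,O',Y_0)$.*

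*(a) Each $y_b$ is $\mathcal F$-measurable, and $\mathcal T(Y)=\mathcal T(O'Y_0)$.*

*(b) Given $\mathcal F$, the directions $\omega_b$ are independent. Their conditional laws $\mathcal L_b$ and the uniform laws $\mathcal U_b$ on their spheres satisfy*

$$\mathrm{KL}(\mathcal L_b\|\mathcal U_b)\le Ce_b,\qquad \mathcal W_2^2(\mathcal L_b,\mathcal U_b)\le C\min\{1,e_b/d_b\}.$$

**Lemma 3.** *Conditionally on $(\theta,\Sigma,S)$, for each $p\ge1$,*

$$\big\||\Pi_b\xi|\big\|_p+\big\|r_b-\sqrt{q_bv_b}\big\|_p+\big\|\sqrt{v_b}\big\|_p\le C\sqrt{\sigma_b},$$

$$\|r_b\|_p\le C\sqrt{t_b},\qquad \|1/v_b\|_{4/3}\le Cd_b/t_b.$$

## 3.3 Optimality of the rate

**Theorem 2** (Lower bound)**.** *For every $n$ and every $m\ge C$, there is a finite family $\mathcal P$ of commutative priors, each with $\lambda_1=1$, $\kappa_*=1$ and $\kappa\le8n$, such that every predictive distribution $\tilde F$ computed from $\mathcal D$ satisfies*

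$$\min\Big\{\max_{\pi\in\mathcal P}\mathbb E_\pi\mathcal W_2^2(F_\pi,\tilde F),\ \max_{\pi\in\mathcal P}\mathbb E_\pi\mathrm{KL}(F_\pi\|\tilde F)\Big\}\ \ge\ c\min\Big\{n,\frac{\sqrt m}{\log m}\Big\}.$$

For $n\asymp m$, the minimax error over invariant priors with these spectral constraints is therefore $n^{1/2+o(1)}$ in both senses. For the Wasserstein error under the single constraint $\lambda_1\le1$, it is $\min\{n,\sqrt m\}$ up to powers of $\log m$ throughout $n=O(m)$.

In particular, there is a transition at $m=n^{2+o(1)}$. The error per coordinate vanishes uniformly over these priors if $m\log^4m=o(n^2)$. It cannot do so, for any method, if $m\ge n^2\log^2m$. That much side information can reveal individual eigenvectors, and priors can then disagree about each one separately.

We have not closed the logarithmic gaps, and the bounds do not match when $n\gg m$.

# 4 Proposed predictive rule for aggregated targets

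Let the targets be $a_i^TY$ for fixed unit vectors $a_1,\dots,a_p$. There is no restriction on $p$ or on the angles between them. Predicting $a^TY$ by $q$ costs $\ell(a^TY-q)$.

**Definition 3** (SBP for aggregates)**.** *With $\hat s^2=a^T\hat Ca$, let $\hat q(a)$ be the Bayes action under $\hat F$:*

| Loss | $\ell(x)$ | $\hat q(a)$ |
|---|---|---|
| Quadratic | $x^2$ | $a^T\hat\mu$ |
| Generalized absolute, $0<\gamma<1$ | $\gamma x^++(1-\gamma)(-x)^+$ | $a^T\hat\mu+\hat s\,\Phi^{-1}(\gamma)$ |
| Linex, $\alpha\ne0$ | $e^{-\alpha x}+\alpha x-1$ | $a^T\hat\mu-\alpha\hat s^2/2$ |

**Theorem 3** (Simultaneous Bayes optimality)**.** *Let $\pi$ be invariant with $\lambda_1\le1$ almost surely. For every unit vector $a$ and every predictor $q(\mathcal D)$,*

$$\mathbb E_\pi\ell\big(a^TY-\hat q(a)\big)\le\mathbb E_\pi\ell(a^TY-q)+\begin{cases}Ck/n&\text{for quadratic loss},\\ C\sqrt{k/n}&\text{for the other two losses}.\end{cases}$$

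The same bound holds for the average loss over any number of aggregates. The competitor may know $\pi$, may use all the disaggregated data, and need not be equivariant. Unlike (2) and (3), this is a Bayes statement that averages over orientations. It does not exclude gains from prior knowledge such as sparse eigenvectors.

# A Proofs

Both $\mathcal W_2^2$ and KL are convex in their first argument. By conditioning on the orbit, it suffices to prove Theorems 1A and 1B for an orbit prior. Sections A.1–A.6 use such a prior, with $\Sigma_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

## A.1 Preliminary bounds

Write $(W_4,\dots,W_m)=O\Sigma_0^{1/2}Z$, where $Z$ is an $n\times(m-3)$ standard Gaussian matrix independent of $O$. The $L^p$ norm of $\|Z\|$ is at most $C\sqrt N$. For $r\le r_0=\min(n,m-3)$, let $\nu_r$ be the least singular value of the first $r$ rows of $Z$. We use three published results.

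**(F1)** The least singular value of an $r\times r$ standard Gaussian matrix is at most $x$ with probability at most $2.35x\sqrt r$ (Sankar, Spielman and Teng, 2006). Adding columns cannot decrease it, so the bound applies to $\nu_{r_0}$.

**(F2)** If $G$ is an $r\times(r+h)$ standard Gaussian matrix with $r\ge2$ and $h\ge4$, its pseudoinverse satisfies $\mathbb P\{\|G^\dagger\|\ge xe\sqrt{r+h}/(h+1)\}\le x^{-h}$ for $x\ge1$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4). Hence $\|1/\nu_r\|_6\le C/\sqrt m$ for $m\ge20$ and $r\le m/2$. The case $r=1$ follows by adding a row.

**(F3)** Let $\mathcal U$ be uniform on the unit sphere of $\mathbb R^q$, $q\ge3$, and let $\mathcal L=f\,\mathcal U$ with $\log f$ Lipschitz. Then

$$\mathrm{KL}(\mathcal L\|\mathcal U)\le\frac{\int|\nabla\log f|^2d\mathcal L}{2(q-2)},\qquad \mathcal W_2^2(\mathcal L,\mathcal U)\le\frac{2\,\mathrm{KL}(\mathcal L\|\mathcal U)}{q-2}$$

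(Bakry and Émery, 1985; Otto and Villani, 2000). The second bound holds for geodesic distance and hence for Euclidean distance.

**Lemma A.**

*(a) If block $b$ lies in the octave $(s,2s]$, then $\|M_b\|\le\|Z\|^2/s$.*

*(b) The index $L$ of the last nonempty octave satisfies $\|L\|_2\le C\log(N\kappa)$.*

*(c) Let $P_*$ be the sum of the $P_b$ in octaves $l>L_0=\lceil13\log_2N\rceil$. Then $\mathbb E\operatorname{tr}(P_*\Sigma)\le C\lambda_1$.*

*(d) If $m\ge20$, then $\|\max_bd_b\sigma_b/t_b\|_2\le C\kappa_*N/m$.*

*Proof.* Use coordinates in which $O=I$. A unit vector in the block of (a) has the form $u=\Sigma^{1/2}Zz$ with $|z|^2\le1/s$. Then $u^TMu=|Zz|^2$, which proves (a).

The nonzero eigenvalues of $S$ lie in $[\lambda_{r_0}\nu_{r_0}^2,\ \lambda_1\|Z\|^2]$. Thus $L\le1+\log_2(\kappa\|Z\|^2/\nu_{r_0}^2)$, and (F1) gives (b).

For any unit $u$, split $\Sigma^{1/2}u=(u_1,u_2)$ after coordinate $r$. Then $|u_2|^2\le\lambda_r$ and $\nu_r|u_1|\le(u^TSu)^{1/2}+\|Z\||u_2|$. Therefore

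$$u^T\Sigma u\le3\,(u^TSu+\lambda_r\|Z\|^2)/\nu_r^2.\tag{4}$$

Take $r=r_0$ and let $u$ be an eigenvector of $S$ in the range of $P_*$. Its eigenvalue lies between $\lambda_r\nu_r^2$ and $N^{-13}\lambda_1\|Z\|^2$. So (4) gives $u^T\Sigma u\le6N^{-13}\lambda_1(\|Z\|/\nu_r)^4$. With probability at least $1-C/N$ we have $\|Z\|\le N$ and $\nu_r\ge N^{-2}$, and then $\operatorname{tr}(P_*\Sigma)\le6\lambda_1$. This trace never exceeds $n\lambda_1$, so (c) follows.

Finally take $r=\min(n,\lfloor m/2\rfloor)$. In the octave $(s,2s]$, or in the kernel with $s=0$, we have $\lambda_{\min}(\Sigma_b)\ge\max(\lambda_n,s/\|Z\|^2)$. With (4) this gives $d_b\sigma_b/t_b\le9\kappa_*\|Z\|^2/\nu_r^2$. Hölder's inequality and (F2) prove (d). ∎

## A.2 Proof of Lemma 1

*Step 1: no reflection raises the likelihood by much.* Given $S$, the matrix $O$ has density proportional to $\exp\{-\operatorname{tr}(MS)/2\}$ with respect to Haar measure. For an orthogonal $R$ determined by $S$, put

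$$G(R)=\tfrac12\operatorname{tr}\{M(S-RSR^T)\}.$$

Haar invariance gives $\mathbb E[e^{G(R)}\mid S]=1$.

As a function of $S$, choose a $\frac12$-net of the unit sphere of each block, with at most $5^{d_b}$ points. For net points $a,a'$ in distinct blocks $b,b'$, consider the reflections $R_\pm=I-(a\pm a')(a\pm a')^T$. Let $U$ be the least number in $[1,\infty)$ such that all these reflections satisfy

$$G(R_\pm)\le2(D_b+D_{b'}),\qquad\text{where }D_b=d_b+U.\tag{5}$$

Since $5<e^2$, Markov's inequality and a union bound give $\mathbb P(U>u)\le n^2e^{-4u}$ for $u\ge1$. Hence $\|U\|_2\le C\log N$. The rest of the proof is deterministic.

*Step 2: an exchange inequality.* Fix an octave $(s,2s]$. Multiply $S$ by $J/s$ and $M$ by $s/J$, which leaves $G$ unchanged. The cells now have length one, and we number them in increasing order. By Lemma A(a), the spectrum of $M_b$ spans an interval

$$[z_b-y_b/2,\ z_b+y_b/2]\subset[0,\Lambda],\qquad \Lambda=\|Z\|^2/J.$$

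For a unit vector $w$, direct expansion gives

$$G(I-2ww^T)=2w^TMSw-2(w^TMw)(w^TSw).$$

Write $\mu_a=a^TMa$ and $s_a=a^TSa$. We have $a^TSa'=0$, and the other cross terms cancel when the two signs are averaged:

$$\tfrac12\{G(R_+)+G(R_-)\}=a^TMSa+a'^TMSa'-\tfrac12(\mu_a+\mu_{a'})(s_a+s_{a'}).$$

The vector $(S-s_a)a$ lies in block $b$ and is orthogonal to $a$. Its norm is the standard deviation of a distribution on a unit interval, so it is at most $\frac12$. Thus

$$|a^TMSa-\mu_as_a|=|a^T(M_b-z_b)(S-s_a)a|\le y_b/4.$$

Combining this with (5) gives

$$(\mu_a-\mu_{a'})(s_a-s_{a'})\le4(D_b+D_{b'})+\tfrac12(y_b+y_{b'}).\tag{6}$$

*Step 3: a packing bound.* For each block with $y_b>0$, put

$$\varrho_b=9+64D_b/y_b,\qquad I_b=[b-\varrho_b,\ b+\varrho_b].$$

Suppose that $b>b'$ and that $I_b$ and $I_{b'}$ are disjoint. Then

$$s_a-s_{a'}\ge b-b'-1\ge\max\{8,\ 64D_b/y_b,\ 64D_{b'}/y_{b'}\},$$

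so (6) gives $\mu_a-\mu_{a'}\le(y_b+y_{b'})/8$.

Choose $a$ within $\frac12$ of a top unit eigenvector $a^*$ of $M_b$. Then

$$\lambda_{\max}(M_b)-\mu_a=(a-a^*)^T\{\lambda_{\max}(M_b)-M_b\}(a-a^*)\le y_b/4.$$

Hence $\mu_a\ge z_b+y_b/4$. In the same way choose $a'$ with $\mu_{a'}\le z_{b'}-y_{b'}/4$. It follows that $z_{b'}-z_b\ge(y_b+y_{b'})/8$.

So whenever the $I_b$ of a family of blocks are pairwise disjoint, the open intervals $(z_b-y_b/8,\ z_b+y_b/8)\subset[0,\Lambda]$ are pairwise disjoint too. Every such family satisfies

$$\sum_by_b\le4\Lambda.\tag{7}$$

*Step 4: covering.* Put $e_b'=\min\{y_b,y_b^2/D_b\}$. If $e_b'\ge u>0$, then $\varrho_b\le73y_b/u$. By the Vitali covering lemma, the intervals $I_b$ of these blocks have a disjoint subfamily whose threefold dilations cover their union. The length of the union is at least the number of such blocks. By (7),

$$\#\{b:e_b'\ge u\}\le C\Lambda/u.$$

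The $j$-th largest $e_b'$ is therefore at most $C\Lambda/j$, and $\sum_be_b'\le C\Lambda(1+\log J)$.

If $d_b\ge U$, then $e_b\le2e_b'$. Otherwise $e_b\le y_b\le\max(e_b',D_b)\le e_b'+2U$. The lemma follows with $\Xi=C\Lambda(1+\log J)+2JU$. ∎

## A.3 Proof of Lemma 2

Given $\mathcal D$, let $\Gamma$ be the product of the special orthogonal groups of the ranges of the $Q_b$, acting as the identity elsewhere. Each $g\in\Gamma$ commutes with every $P_b$ and fixes $X$, $V$ and $\hat\mu$.

Given $(\mathcal D,O,Y)$, draw $g$ from Haar measure on $\Gamma$ and put $O'=g^{-1}O$. The vector $Y_0\sim N(\theta_0,\Sigma_0/m_0)$ is independent of $(\mathcal D,O,g)$, and $\xi=g(O'Y_0-\hat\mu)$. With $M'=O'\Sigma_0^{-1}O'^T$ we have $M_b=g_bM_b'g_b^T$. These identities prove (a).

Given $\mathcal D$, the density of $(g,O')$ with respect to the product of Haar measures is proportional to the likelihood at $gO'$. The factors from $X$ and $V$ do not depend on $g$. Given $\mathcal F$, the density of $g$ is therefore proportional to

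$$\prod_b\exp\{-\tfrac12\operatorname{tr}(g_bM_b'g_b^TS_b)\},\tag{8}$$

where $S_b$ is the restriction of $S$ to block $b$. So the $g_b$ are conditionally independent. So are the $\omega_b=g_b\omega_b'$, since $\omega_b'=Q_b(O'Y_0-\hat\mu)/r_b$ is $\mathcal F$-measurable.

Let $B=aa'^T-a'a^T$, with $a,a'$ orthonormal in the range of $Q_b$. Along the path $e^{tB}g_b$, the logarithm of (8) has derivative

$$-\tfrac12\operatorname{tr}\{B(M_tS_b-S_bM_t)\},$$

where $M_t$ is an orthogonal conjugate of $M_b'$. Subtracting the midpoints of the two spectra does not change the commutator, so $\|M_tS_b-S_bM_t\|\le y_b/2$. The derivative is thus at most $y_b/2$ in absolute value.

The density $f_b(\omega)$ of $\omega_b$ is the average of the density of $g_b$ over the coset $\{g_b:g_b\omega_b'=\omega\}$. A plane rotation taking $\omega$ to $\tilde\omega$ carries one coset to the other. Hence $\log f_b$ is $(y_b/2)$-Lipschitz for geodesic distance.

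As the sphere has bounded diameter, $\mathrm{KL}(\mathcal L_b\|\mathcal U_b)\le\sup\log f_b\le Cy_b$ and $\mathcal W_2^2\le4$. Since $q_b-2\ge d_b/7$, (F3) gives $\mathrm{KL}\le Cy_b^2/d_b$ and $\mathcal W_2^2\le C\,\mathrm{KL}/d_b$. This proves (b). ∎

## A.4 Proof of Lemma 3

Work inside one block, drop the index $b$ except on $c_b$, and scale so that $\sigma=1$. Then $1\le t\le d$. Put $\varepsilon=X-\theta$, $\zeta=Y-\theta$, $T=t+|\theta|^2$ and $\bar c=t/T$, so that

$$\xi=\zeta-(\varepsilon-c_bX).$$

Write $O_*(x)$ for a variable whose $L^p$ norm is at most $C_px$ for every $p$. Since $c_b|X|\le\hat t^{1/2}$, we have

$$|\varepsilon-c_bX|+|\xi|+\sqrt{qv}=O_*(\sqrt t),\qquad v=O_*(1).\tag{9}$$

The ratio $\hat t/t$ is a convex combination of $\chi_3^2/3$ variables, and $v\ge\hat t/(m_0d)$. Jensen's inequality gives the bound on $\|1/v\|_{4/3}$. For a block that is not large, $t\le6$ and (9) finishes the proof.

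For a large block, define

$$\Delta=\frac{\|V^TV-tI_3\|+|V^T\varepsilon|+\big||\varepsilon|^2-t\big|}{t}+\frac{\big||X|^2-T\big|}{T}+\frac{|\varepsilon^TX-t|+|V^TX|}{\sqrt{tT}}.$$

The numerators consist of centred Gaussian polynomials of degree at most two. Their variances are $O(t)$ in the first fraction and $O(T)$ in the others. Hence $\Delta=O_*(t^{-1/2})$. Let $E$ be the event that $\Delta$ is below a small absolute constant. Then $\mathbf 1_{E^c}\le C\Delta=O_*(t^{-1/2})$.

On $E$ we have $c_b=\bar c(1+O(\Delta))$; the truncation at one does no harm because $\bar c\le1$. The four vectors $X/\sqrt T$ and $V_j/\sqrt t$ have Gram matrix $I+O(\Delta)$. Their inner products with $\varepsilon-c_bX$ are $O(\Delta\sqrt t)$. Thus, on $E$,

$$|\Pi(\varepsilon-c_bX)|=O(\Delta\sqrt t),$$

$$|\varepsilon-c_bX|^2=t(1-\bar c)+O(\Delta t)=\hat t(1-c_b)+O(\Delta t).$$

Using (9) on $E^c$, we obtain

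$$|\Pi(\varepsilon-c_bX)|=O_*(1),\qquad |\varepsilon-c_bX|^2=\hat t(1-c_b)+O_*(\sqrt t).$$

The vector $\zeta$ is independent of $(X,V)$. So $|\Pi\zeta|=O_*(1)$, $|\zeta|^2=\hat t/m_0+O_*(\sqrt t)$ and $\zeta^T(\varepsilon-c_bX)=O_*(\sqrt t)$. It follows that $|\Pi\xi|=O_*(1)$ and

$$r^2-qv=(|\xi|^2-dv)-|\Pi\xi|^2+4v=O_*(\sqrt t).$$

On $E$ we divide by $r+\sqrt{qv}\ge c\sqrt t$. On $E^c$ we use (9). This gives $r-\sqrt{qv}=O_*(1)$. ∎

## A.5 Proofs of Theorem 1A and Corollary 1

Given $\mathcal F$, couple each $\omega_b$ optimally with a uniform direction $\bar\omega_b$, independently across blocks. With an independent $z\sim N_n(0,I)$, put

$$\hat Y=\hat\mu+\sum_b\sqrt{v_b}\,\big(\Pi_bz+|Q_bz|\,\bar\omega_b\big),$$

where the second term is absent unless $b$ is large. Given $\mathcal D$, the vector $\hat Y$ has law $\hat F$.

Let $w_b=\min(1,e_b/d_b)$, which is a function of $(\Sigma,S)$. Lemmas 2 and 3 and the bound $\mathbb E(|Q_bz|-\sqrt{q_b})^2\le2$ give

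$$\begin{aligned}\mathbb E|Y-\hat Y|^2&\le C\,\mathbb E\sum_b\big\{w_br_b^2+|\Pi_b\xi|^2+(r_b-\sqrt{q_bv_b})^2+v_b\big\}\\&\le C\,\mathbb E\sum_b(w_bt_b+\sigma_b).\end{aligned}$$

By Lemma A(c), the octaves beyond $L_0$ contribute at most $C\lambda_1$.

For the remaining blocks, including the kernel, the sum equals $\operatorname{tr}(\Omega_1\Sigma)+\operatorname{tr}(\Omega_2\Sigma)$. Here $\Omega_1=\sum w_bP_b$, and $\Omega_2$ projects onto the span of one top eigenvector from each $\Sigma_b$. Both matrices lie between $0$ and $I$ and have trace at most $\min(n,m)$. Also $\operatorname{tr}\Omega_1\le L_0\Xi$ by Lemma 1, and $\operatorname{tr}\Omega_2\le L_0J+1$. So both expected traces are at most $Ck$.

For $0\preceq\Omega\preceq I$,

$$\operatorname{tr}(\Omega\Sigma)\le\sum_j(\lambda_j-\lambda_k)^++\lambda_k\operatorname{tr}\Omega\le\Big(1+\frac{\operatorname{tr}\Omega}{k}\Big)\sum_{j\le k}\lambda_j.$$

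This proves Theorem 1A. ∎

By equivariance, the left side of Corollary 1 does not depend on the eigenvectors of $\Sigma$. We may therefore make them Haar distributed, obtaining an invariant prior $\pi$. With $h(x)=\tau x^\beta/(x+\tau x^\beta)$,

$$F_\Sigma=N\big(h(\Sigma)X,\ (h(\Sigma)+m_0^{-1})\Sigma\big).$$

Let $F_0$ be the same expression with $\Sigma$ replaced by $\lambda_nI$. The two laws differ only in the $K$ spike directions, so

$$\mathbb E\,\mathcal W_2^2(F_\Sigma,F_0)\le C\sum_{j\le K}(\lambda_j+\tau\lambda_j^\beta).$$

Since $F_\pi=\mathbb E[F_\Sigma\mid\mathcal D]$, convexity gives the same bound for $\mathbb E\,\mathcal W_2^2(F_\pi,F_0)$. The triangle inequality and Theorem 1A complete the proof. ∎

## A.6 Proof of Theorem 1B

Scale so that $\lambda_n=1$. Under $\hat F$, the directions are independent, uniform and independent of $\mathcal T$. Let $\hat f_{\mathcal T}$ be the density of $\mathcal T$ under $\hat F$, and let $f_{\mathcal T}$ be its true density given $(\mathcal D,O')$.

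Condition on $O'$, apply the chain rule for KL, and then condition the directions further on $Y_0$. Each conditioning can only increase the expected divergence. By Lemma 2,

$$\mathbb E\,\mathrm{KL}(F_\pi\|\hat F)\le C\,\mathbb E\sum_be_b+\mathbb E\log f_{\mathcal T}(\mathcal T)-\mathbb E\log\hat f_{\mathcal T}(\mathcal T).\tag{10}$$

*First term.* By Lemmas 1 and A(b), it is at most $C\,\mathbb E[L\Xi]\le C\sqrt N\log^2(N\kappa)$.

*Second term.* If $z\sim N_q(0,I)$ has density $\phi$, then for any $u\in\mathbb R^q$ the density of $|u+z|$ is at most $\sqrt q$. To see this, integrate

$$r^{q-1}\phi(r\omega-u)\le\int_r^\infty x^{q-1}|\nabla\phi(x\omega-u)|\,dx$$

over unit vectors $\omega$, and use $\int|\nabla\phi|=\mathbb E|z|\le\sqrt q$.

Given $(\mathcal D,O')$, the vector $O'Y_0$ is the sum of an $N(0,I/m_0)$ vector and an independent vector. Given the latter, the coordinates of $\mathcal T$ in orthonormal bases are independent, each with density at most $\sqrt{nm_0}$. There are at most $6(LJ+1)$ coordinates. The second term is therefore at most $C\sqrt N\log^2(N\kappa)$.

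The same density bound applies to $r_b$ given $(\theta,\Sigma,\mathcal D)$. It shows that $\log^+(1/r_b)$ has conditional $L^8$ norm at most $C\log N$.

*Third term.* Under $\hat F$, the vector $\Pi_b\xi$ is centred normal with variance $v_b$ in each coordinate, and $r_b/\sqrt{v_b}$ has the chi distribution with $q_b$ degrees of freedom. Put $x_b=r_b^2/(q_bv_b)$. Stirling's bound $\Gamma(u)\le C(u/e)^u$ for $u\ge3/2$ shows that block $b$ contributes at most

$$C+3\log^+v_b+\frac{|\Pi_b\xi|^2}{2v_b}+\Big\{\log^+r_b+\frac{q_b}2(x_b-1-\log x_b)\Big\}\mathbf 1\{b\text{ large}\}\tag{11}$$

to $-\log\hat f_{\mathcal T}$. The inequality $x-1-\log x\le C(\sqrt x-1)^2(1+\log^+(1/x))$ gives

$$q_b(x_b-1-\log x_b)\le\frac C{v_b}\,(r_b-\sqrt{q_bv_b})^2\,\{1+\log^+(q_bv_b)+\log^+(1/r_b)\}.$$

Condition on $(\theta,\Sigma,S)$ and apply Hölder's inequality with exponents $4/3$, $8$ and $8$. By Lemma 3 and $t_b\le n\kappa$, the conditional expectation of (11) is at most $C(d_b\sigma_b/t_b)\log(N\kappa)$.

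There are at most $LJ+1$ blocks. Lemma A(b), Lemma A(d) and the Cauchy–Schwarz inequality bound the third term by $C(N/m)\kappa_*\sqrt N\log^2(N\kappa)$. Substituting the three bounds in (10) proves the theorem. ∎

## A.7 Proof of Theorem 2

*The priors.* Let $K=\min\{n,\lfloor c_0\sqrt m/\log m\rfloor\}$, with $c_0$ small and $m$ large enough that $K\ge1$. Put $\delta=1/(2K)$ and

$$\lambda_j=1-(j-1)\delta\quad(j\le K),\qquad \lambda_j=1/(8n)\quad(j>K).$$

Let the eigenvectors $p_j$ be Haar distributed. For $\iota\in\{0,1\}^K$, let $\pi_\iota$ be the prior with

$$\theta\mid\Sigma\sim N\Big(0,\ \sum_{j\le K}\iota_j\lambda_jp_jp_j^T\Big).$$

These priors satisfy the stated constraints. We bound the maximum over $\iota$ from below by the average over a uniform $\iota$.

*The leading eigenvectors can be estimated.* We use weighted resolvent perturbation, in the manner of Mas and Ruymgaart (2015). Let $\hat p_j$ be the ordered eigenvectors of $m^{-1}\sum_{i\le m}W_iW_i^T=\Sigma+E$. In the eigenbasis of $\Sigma$, we have $\mathbb EE_{il}^2\le2\lambda_i\lambda_l/m$.

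Fix $j\le K$. Let $B$ be diagonal, with $B_l=(\delta/2)\max(1,|l-j|)$ for $l\le K$ and $B_l=1/4$ otherwise. On the circle $|z-\lambda_j|=\delta/2$ we have $|z-\lambda_l|\ge B_l\ge\delta/2$. The variable $\chi=\|B^{-1/2}EB^{-1/2}\|_F$ satisfies

$$\mathbb E\chi^2\le\frac2m\Big(\sum_l\frac{\lambda_l}{B_l}\Big)^2\le\frac{CK^2(1+\log K)^2}{m}\le Cc_0^2.$$

Suppose $\chi\le\frac12$. A Neumann series shows that $z-\Sigma-tE$ is invertible on the circle for $0\le t\le1$, with inverse within $4\chi/\delta$ of $(z-\Sigma)^{-1}$. By continuity in $t$, the circle encloses exactly the $j$-th sample eigenvalue. Contour integration gives $\|\hat p_j\hat p_j^T-p_jp_j^T\|\le2\chi$. This last bound is trivial when $\chi>\frac12$. Therefore

$$\mathbb E\{1-(\hat p_j^Tp_j)^2\}\le\epsilon:=Cc_0^2\qquad(j\le K).\tag{12}$$

Introduce the scalar experiment

$$X^\circ=\iota_1z_0+z_1,\qquad Y^\circ=\iota_1z_0+z_2/\sqrt{m_0},$$

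where $z_0,z_1,z_2$ are independent standard normal variables.

*Wasserstein bound.* We may assume that $\tilde F$ has a mean $\tilde\mu$. Then

$$\mathbb E\,\mathcal W_2^2(F_{\pi_\iota},\tilde F)\ge\mathbb E|\tilde\mu-\theta|^2-\mathbb E\big|\mathbb E[\theta\mid\mathcal D,\iota]-\theta\big|^2.$$

The first term is at least the Bayes risk with $\Sigma$ known and $\iota$ unknown. That risk is $(\frac14+c_1)\sum_{j\le K}\lambda_j$, where $c_1=\mathbb E\operatorname{Var}(\iota_1X^\circ/2\mid X^\circ)>0$.

For the second term, put $P=\sum\iota_jp_jp_j^T$ and $\hat P=\sum\iota_j\hat p_j\hat p_j^T$. We have $\mathbb E[\theta\mid\mathcal D,\Sigma,\iota]=PX/2$, and (12) gives $\mathbb E\|\hat P-P\|_F^2\le2K\epsilon$. Given $(\Sigma,\iota)$, the vector $X$ is centred, independent of $\hat P$, and has covariance at most $2I$. So the rule $\hat PX/2$ has risk at most $\frac14\sum_{j\le K}\lambda_j+K\epsilon$, which bounds the second term.

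The difference is at least $K(c_1/2-\epsilon)$, which is at least $cK$ for small $c_0$.

*Kullback–Leibler bound.* Let $H$ denote Shannon entropy. The average divergence is minimized by the mixture predictive law, so

$$\mathbb E\,\mathrm{KL}(F_{\pi_\iota}\|\tilde F)\ge H(\iota\mid\mathcal D)-H(\iota\mid\mathcal D,Y).$$

We have

$$H(\iota\mid\mathcal D)\ge H(\iota\mid\mathcal D,\Sigma)=K\,H\big(\iota_1\,\big|\,|X^\circ|\big),$$

$$H(\iota\mid\mathcal D,Y)\le\sum_{j\le K}H\big(\iota_j\,\big|\,|\hat p_j^TX|,|\hat p_j^TY|\big).$$

The conditional second moment of $Y^\circ$ given $(|X^\circ|,\iota_1)$ depends on $\iota_1$. Hence

$$c_2=H\big(\iota_1\,\big|\,|X^\circ|\big)-H\big(\iota_1\,\big|\,|X^\circ|,|Y^\circ|\big)>0.$$

By (12), the triple $(\iota_j,|\hat p_j^TX|/\sqrt{\lambda_j},|\hat p_j^TY|/\sqrt{\lambda_j})$ is within $C\sqrt\epsilon$ in $L^2$ of a copy of $(\iota_1,|X^\circ|,|Y^\circ|)$. Mutual information is lower semicontinuous under weak convergence. So for $c_0$ small, depending only on $m_0$, each term of the sum is at most $H(\iota_1\mid|X^\circ|,|Y^\circ|)+c_2/2$. The average divergence is then at least $Kc_2/2$. ∎

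## A.8 Proof of Theorem 3

Project an optimal coupling of $F_\pi$ and $\hat F$ onto a uniformly random direction. This divides its squared cost by $n$. By invariance, the expected optimal cost between the projected laws is the same in every fixed direction.

Theorem 1A therefore gives a coupling, conditional on $\mathcal D$, of $x=a^TY-\hat q(a)$ with $\hat x\sim N(a^T\hat\mu-\hat q(a),\hat s^2)$ such that

$$\mathbb E(x-\hat x)^2\le Ck/n.\tag{13}$$

For each of the three losses, Definition 3 ensures $\mathbb E[\ell'(\hat x)\mid\mathcal D]=0$. Convexity gives

$$\ell(x+\hat q-q)\ge\ell(\hat x)+\ell'(\hat x)(x-\hat x+\hat q-q),\qquad \ell(x)\le\ell(\hat x)+\ell'(x)(x-\hat x).$$

Subtracting and taking conditional expectations,

$$\mathbb E[\ell(a^TY-\hat q)-\ell(a^TY-q)\mid\mathcal D]\le\mathbb E\big[\{\ell'(x)-\ell'(\hat x)\}(x-\hat x)\,\big|\,\mathcal D\big].\tag{14}$$

Together, (13) and (14) prove the quadratic and generalized absolute cases.

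The linex case needs two more facts.

First, $|\xi|\le|Y-\theta|+|X-\theta|+\|V\|_F$. This is at most $C$ times the norm of a standard Gaussian vector in $\mathbb R^{5n}$. The $2j$-th moment of that norm is at most $5^j$ times its counterpart in $\mathbb R^n$. Since $\xi$ is spherically symmetric, the even moments of the symmetric variable $a^T\xi$ are at most those of $N(0,C)$.

Second, $\hat s^2$ has the law of $u^T\hat Cu$ for an independent uniform unit vector $u$. Given $\hat C$, this has mean $\operatorname{tr}\hat C/n\le C\|V\|_F^2/n$ and variance at most $2\operatorname{tr}(\hat C^2)/n^2$. Lemma 3 gives $\mathbb E\operatorname{tr}(\hat C^2)\le Cn$. Hence $\mathbb E\hat s^4\le C$. By Chebyshev's inequality, the event $E_0=\{\hat s^2\le C_0\}$ has probability at least $1-C/n$ for a suitable constant $C_0$.

Now $x=a^T\xi+\alpha\hat s^2/2$, so $e^{-\alpha x}\le e^{-\alpha a^T\xi}$. Thus $\ell(x)$ and $\ell'(x)$ are bounded in $L^2$, and so is $\ell'(\hat x)\mathbf 1_{E_0}$. The event $E_0$ is determined by $\mathcal D$. On $E_0$, (13), (14) and the Cauchy–Schwarz inequality bound the expected excess loss by $C\sqrt{k/n}$. Off $E_0$, the expected excess is at most $\mathbb E[\ell(x)\mathbf 1_{E_0^c}]\le C/\sqrt n$, because $\ell\ge0$. ∎

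# References

Abadir, K. M., W. Distaso, and F. Žikeš (2014). Design-free estimation of variance matrices. *Journal of Econometrics 181*, 165–180.

Bakry, D. and M. Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

Banerjee, T., G. Mukherjee, and D. Paul (2018). Improved shrinkage prediction under a spiked covariance structure. Manuscript dated September 3, 2018.

Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics*. VSP.

Bodnar, T., O. Okhrin, and N. Parolya (2019). Optimal shrinkage estimator for high-dimensional mean vector. *Journal of Multivariate Analysis 170*, 63–79.

Chételat, D. and M. T. Wells (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Annals of Statistics 40*, 3137–3160.

George, E. I., F. Liang, and X. Xu (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics 34*, 78–91.

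Gleser, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Annals of Statistics 14*, 1625–1633.

Halko, N., P. G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review 53*, 217–288.

Kato, K. (2009). Improved prediction for a multivariate normal distribution with unknown mean and variance. *Annals of the Institute of Statistical Mathematics 61*, 531–542.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika 88*, 859–864.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics 44*, 928–953.

Ledoit, O. and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields 151*, 233–264.

Mas, A. and F. Ruymgaart (2015). High-dimensional principal projections. *Complex Analysis and Operator Theory 9*, 35–63.

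Otto, F. and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis 173*, 361–400.

Sankar, A., D. A. Spielman, and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications 28*, 446–476.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium 1*, 197–206.

Wang, C., T. Tong, L. Cao, and B. Miao (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *Journal of Multivariate Analysis 125*, 222–232.

Weinstein, A., Z. Ma, L. D. Brown, and C.-H. Zhang (2018). Group-linear empirical Bayes estimates for a heteroscedastic normal mean. *Journal of the American Statistical Association 113*, 698–710.

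Xu, X. and D. Zhou (2011). Empirical Bayes predictive densities for high-dimensional normal models. *Journal of Multivariate Analysis 102*, 1417–1428.

Yekutieli, D., D. Xiang, J. Wallin, and M. Bogdan (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
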